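\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title[A fourth moment theorem for isotropic measures]{A fourth moment theorem for isotropic measures with subexponential marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ of the 4th moment operator of a measure rule out mixture structure of every order. Let $\mu$ be isotropic on $\R^d$, let $d\to\infty$, and assume that the $L^p$-$L^2$ equivalence constants of $\mu$ are at most $Kp^\theta$. For $\theta<3/2$, which includes all subexponential measures, we prove that the inner product of two independent samples, divided by $\sqrt d$, is asymptotically standard normal if and only if $\sum_i\lambda_i^2\sim3d^2$. In that case every moment tensor of $\mu$ is asymptotically Gaussian, and no statistics of any fixed order separate $\mu$ into two halves at the natural scale. For the same range of $\theta$, the spectral gap $\lambda_1\sim d$, $\lambda_2=O(1)$ forces these conclusions. For arbitrary $\theta$, a single even moment of the inner product, of order greater than $\max(4\theta,2)$, decides the question. No independence or convexity is assumed.
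\end{abstract}
\maketitle

\section{Introduction}

\subsection{Mixture structure of every order}
Call a probability measure $\mu$ on $\R^d$ \emph{isotropic} if $\int xx^T\,d\mu(x)=I$. Boedihardjo, Kileel and Tombs \cite{BKT} regard $\mu$ as a mixture if it splits into two halves with very different second order statistics. Two halves can also differ in statistics of higher order, so we extend their definition.

\begin{definition}
The \emph{$k$th order separation parameter} of $\mu$ is
\[s_k(\mu):=\frac12\sup_{\mu=\frac12\mu_1+\frac12\mu_2}\left\|\int x^{\otimes k}\,d\mu_1(x)-\int x^{\otimes k}\,d\mu_2(x)\right\|,\]
where $\mu_1,\mu_2$ are probability measures and $\|\,\|$ is the Frobenius norm.
\end{definition}

The test of \cite{BKT} uses the eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ of the \emph{4th moment operator}
\[T_\mu(A):=\int\langle Ax,x\rangle\,xx^T\,d\mu(x),\]
which acts on symmetric $d\times d$ matrices. For isotropic measures satisfying $L^8$-$L^2$ equivalence, it is shown there that $s_2(\mu)=o(\sqrt d)$ if and only if $\lambda_1/d\to1$ and $\lambda_2/d\to0$. We work with the following class of measures.

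\begin{definition}
Let $\theta\geq0$. A sequence of isotropic measures $\mu=\mu^{(n)}$ on $\R^d$, with $d=d_n\to\infty$, has \emph{growth exponent} $\theta$ if there is a constant $K$ such that
\begin{equation}\label{growth}
\left(\int|\langle x,v\rangle|^p\,d\mu(x)\right)^{1/p}\leq Kp^\theta\|v\|
\end{equation}
for all $n$, all $p\geq2$ and all $v\in\R^d$.
\end{definition}

Uniformly subgaussian measures have growth exponent $1/2$. Uniformly subexponential measures, such as the log-concave ones, have growth exponent $1$. Larger exponents allow stretched exponential tails. In all these cases $s_k(\mu)=O(d^{k/4})$ by Lemma \ref{basic} below, so $d^{k/4}$ is the natural scale.

\begin{problem}\label{p1}
Can the eigenvalues of $T_\mu$ certify that $s_k(\mu)=o(d^{k/4})$ for every $k$?
\end{problem}

The orthogonally invariant information in a sample is its Gram matrix. Let $X,X'$ be independent with distribution $\mu$, and put
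\[W:=\langle X,X'\rangle/\sqrt d.\]
As observed in \cite[Section 2]{BKT},
\begin{equation}\label{hs}
\E W^4=\frac1{d^2}\sum_i\lambda_i^2.
\end{equation}

\begin{problem}\label{p2}
When is $W$ asymptotically standard normal?
\end{problem}

Three lines of earlier work bear on Problem \ref{p2}.
\begin{enumerate}[(1)]
\item (Uniform directions) If $X'$ is replaced by a uniform point on the sphere of radius $\sqrt d$, then concentration of $\|X\|$ suffices, by Sudakov \cite{Su} and Diaconis and Freedman \cite{DF}. Bobkov, Chistyakov and G\"otze \cite{BCG} obtain fast rates from a variance bound for quadratic forms. These results say nothing about directions drawn from $\mu$ itself, which may all be exceptional.
\item (Log-concavity) Jiang, Lee and Vempala \cite{JLV} showed that a quantitative central limit theorem for $W$, over the whole class of log-concave measures, is essentially equivalent to a bound on the KLS constant. Chen's bound \cite{Ch} therefore settles Problem \ref{p2} for this class, with a rate. The proof uses convexity and not only the tail bound \eqref{growth}.
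\item (Fourth moment theorems) Convergence of the fourth moment to $3$ implies asymptotic normality for standardized elements of a fixed Wiener chaos, by Nualart and Peccati \cite{NP}. The same holds for homogeneous sums with small influences \cite{dJ} and for infinitely divisible laws \cite{Ar}. In general $W$ has none of these structures.
\end{enumerate}

The next two examples, proved in Section \ref{examples}, show what can go wrong.

\begin{example}[Two eigenvalues are not enough]\label{chaos}
Let $\epsilon_0,\ldots,\epsilon_n$ be independent random signs, let $d=\binom n2$, and let $\mu$ be the law of $\epsilon_0(\epsilon_i\epsilon_j)_{1\leq i<j\leq n}$. This sequence has growth exponent $1$, with $\lambda_1=d$ and $\lambda_2\sim2\sqrt{2d}$. So it passes the test of \cite{BKT}. However, $\liminf s_3(\mu)/d^{3/4}>0$ and $\E W^4\to15$.
\end{example}

\begin{example}[Some growth condition is needed]\label{code}
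Let $q$ be a uniformly random polynomial of degree at most $2$ on $\mathbb F_2^n$, where $n\geq3$. Let $d=2^n$, and let $\mu$ be the law of $((-1)^{q(z)})_{z\in\mathbb F_2^n}$. Then \eqref{growth} holds with $2^p$ in place of $Kp^\theta$. The operator $T_\mu$ is the same as for the uniform distribution on $\{-1,1\}^d$, so $\lambda_1=d$, $\lambda_2=2$ and $\E W^4\to3$. However, $\mathbb P(0<|W|<1)=0$.
\end{example}

\subsection{Main results}
The first main result says that under \eqref{growth}, one moment of $W$ determines whether all the moment tensors of $\mu$ are Gaussian. Let $G\sim\mathcal N(0,I)$ in $\R^d$.

\begin{theorem}\label{first}
Suppose that the isotropic measures $\mu=\mu^{(n)}$ have growth exponent $\theta$. Let $r\geq2$ be an integer with $\theta<\frac12\max(3,r)$. Then the following are equivalent as $n\to\infty$.
\begin{enumerate}[(1)]
\item $\E W^{2r}\to(2r-1)!!$.
\item $W$ converges in distribution to $\mathcal N(0,1)$.
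\item For every fixed $m$ and independent $X_1,\ldots,X_m\sim\mu$, the array $(\langle X_a,X_b\rangle/\sqrt d)_{a<b}$ converges in distribution to an array of independent standard normal variables.
\item $\|\E X^{\otimes k}-\E G^{\otimes k}\|=o(d^{k/4})$ for every fixed $k$.
\end{enumerate}
Each of them implies that $s_k(\mu)=o(d^{k/4})$ for every fixed $k$.
\end{theorem}

\begin{remark}
For $\theta<3/2$ we may take $r=2$. By \eqref{hs}, statement (1) then reads $\sum_i\lambda_i^2\sim3d^2$. This answers Problems \ref{p1} and \ref{p2} for all measures with growth exponent below $3/2$.
\end{remark}

The second main result says that a large enough spectral gap forces the same conclusions.

\begin{theorem}\label{second}
Suppose that the isotropic measures $\mu=\mu^{(n)}$ have growth exponent $\theta<3/2$, and that
\begin{equation}\label{gap}
\lambda_1/d\to1\qquad\text{and}\qquad\sum_{i\geq2}\lambda_i^4=O(d^2).
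\end{equation}
Then statements (2)--(4) of Theorem \ref{first} hold, $s_k(\mu)=o(d^{k/4})$ for every fixed $k$, and
\[\sum_{i\geq2}(\lambda_i-2)^2=o(d^2).\]
\end{theorem}

\begin{remark}
The second condition in \eqref{gap} holds if $\lambda_2=O(1)$. In this class, therefore, $\lambda_1\sim d$ together with any constant bound on $\lambda_2$ forces almost all eigenvalues to approach the Gaussian value $2$. By Example \ref{chaos}, the bound $\lambda_2=O(\sqrt d)$ is not sufficient.
\end{remark}

We record two consequences. The first extends Sudakov's theorem to directions that are far from uniform.

\begin{corollary}\label{directions}
Suppose that $\mu$ satisfies the hypotheses and the equivalent statements of Theorem \ref{first}. Let $Y$ be independent of $X$. Assume that the laws of $Y$ are isotropic with some growth exponent, and that $\|Y\|/\sqrt d\to1$ in probability. Then the conditional law of $\langle X,Y\rangle/\sqrt d$ given $Y$ converges weakly to $\mathcal N(0,1)$, in probability.
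\end{corollary}

The second is a central limit theorem of Salem--Zygmund type \cite{SZ} with no gap condition on the frequencies.

\begin{corollary}\label{trig}
Let $\Lambda_n$ be finite sets of positive integers with $|\Lambda_n|\to\infty$. Suppose that for some $K$ and some $\theta<3/2$, every real trigonometric polynomial $f$ with frequencies in $\pm\Lambda_n$ satisfies $\|f\|_{L^p[0,1]}\leq Kp^\theta\|f\|_{L^2[0,1]}$ for all $p\geq2$. Then
\[f_n(t):=\sqrt{2/|\Lambda_n|}\sum_{a\in\Lambda_n}\cos(2\pi at)\]
is asymptotically standard normal on $[0,1]$ if and only if $\int_0^1f_n^4\to3$. This is the case whenever the number of representations of a nonzero integer as $\pm a\pm b$, with $a,b\in\Lambda_n$, is uniformly bounded.
\end{corollary}

\begin{remark}
The proofs start from the lowest moment tensor that is not Gaussian. We raise it to a high tensor power and symmetrize each index separately. This greatly reduces its Frobenius norm without changing the polynomial it defines. Chaining copies of the result yields a lower bound on the high moments of $W$ that contradicts \eqref{growth}.

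Symmetrized tensor powers are used in a similar spirit to bound random tensors in \cite{BGL,WEM}. Here the tensor is deterministic, and the Gaussian lower moments take the place of randomness. The first step of the proof of Theorem \ref{first} is the standard computation behind Sidelnikov's inequality \cite{Si}.
\end{remark}

\subsection{Notation}
All objects depend on $n$, and $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the orders of all tensors fixed. The symbols $\|\,\|$, $\|\,\|_\op$ and $\|\,\|_1$ denote the Euclidean (Frobenius), operator and trace norms. For tensors, $D=D'+o(1)$ means $\|D-D'\|\to0$, and $D$ is \emph{bounded} if $\|D\|=O(1)$. The positive semidefinite order is written $\preceq$.

For a tensor $D$ of order $k$ on $\R^d$, put $D[z]:=\langle D,z^{\otimes k}\rangle$. An operator on $(\R^d)^{\otimes j}$ is also regarded as a tensor of order $2j$. Set
\begin{gather*}
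Z:=d^{-1/4}X,\qquad u:=d^{-1/2}X,\qquad\iota:=d^{-1/2}I,\\
M_k:=\E Z^{\otimes k},\qquad\Gamma_k:=\E(d^{-1/4}G)^{\otimes k},\qquad\Delta_k:=M_k-\Gamma_k.
\end{gather*}
Then $\|\iota\|=1$, and $\Gamma_k$ is the sum, over all pairings of $k$ indices, of the corresponding tensor products of copies of $\iota$. Statement (4) of Theorem \ref{first} says that $\Delta_k=o(1)$ for all $k$. The $k$th moment of $\mathcal N(0,1)$ is denoted by $\gamma_k$.

\subsection{Organization of the paper}
Sections \ref{prooffirst} and \ref{proofsecond} contain the proofs of Theorems \ref{first} and \ref{second}. The corollaries are proved in Section \ref{corollaries} and the examples in Section \ref{examples}. Section \ref{future} lists what remains open.

\section{Proof of the first main result}\label{prooffirst}
Throughout this section, $\mu$ has growth exponent $\theta$. After some preliminaries, we prove Proposition \ref{amp}, which turns a suitable tensor into a lower bound on $\theta$. We then show that the first non-Gaussian moment supplies such a tensor. Several statements assume the thin shell condition
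\begin{equation}\label{shell}
\|u\|\to1\quad\text{in probability}.
\end{equation}

\subsection{Moment tensors and marginals}

\begin{lemma}\label{basic}
Let $k\geq1$ be fixed.
\begin{enumerate}[(i)]
\item $\E\|u\|^k=O(1)$ and $\|M_k\|^2=\E W^k=O(1)$.
\item $\E D[Z]^2\leq\|M_{2k}\|\,\|D\|^2$ for every tensor $D$ of order $k$.
\item If \eqref{shell} holds and $k\geq2$, then $\limsup\|M_k\|\leq(Kk^\theta)^{k/2}$.
\item If \eqref{shell} holds, then $\E\Delta_k[Z]=\|\Delta_k\|^2+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p\geq2$. Minkowski's inequality, applied to the sum of the squared coordinates of $X$, gives $\E\|u\|^p\leq(Kp^\theta)^p$. Conditioning on $X'$ gives $\E|W|^p\leq(Kp^\theta)^p\,\E\|u\|^p$. This proves (i). Under \eqref{shell}, uniform integrability gives $\E\|u\|^p\to1$, which proves (iii). For (ii), note that $\E D[Z]^2=\langle D\otimes D,M_{2k}\rangle$. Finally,
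\begin{equation}\label{gauss}
\langle M_k,\Gamma_k\rangle=\gamma_k\E\|u\|^k\qquad\text{and}\qquad\|\Gamma_k\|^2\to\gamma_k.
\end{equation}
So \eqref{shell} implies $\langle\Delta_k,\Gamma_k\rangle\to0$, and (iv) follows.
\end{proof}

The tensor factors of a tensor $D$ are called its \emph{legs}. For a set $A$ of legs, let $D_A$ be the flattening of $D$ whose rows are indexed by $A$. The \emph{marginal} of $D$ on $A$ is
\[\rho_A(D):=D_AD_A^T.\]
It has trace $\|D\|^2$ and the same nonzero eigenvalues as $\rho_{A^c}(D)$. If $D$ is bounded and $D'=D+o(1)$, then
\begin{equation}\label{cont}
\|\rho_A(D)-\rho_A(D')\|_1\leq(\|D\|+\|D'\|)\|D-D'\|\to0.
\end{equation}

\begin{definition}
Let $D$ be bounded and let $t=t_n>0$. Write $[A]_D\lesssim t$ if there is $D'=D+o(1)$ with $\|\rho_A(D')\|=O(t)$. Write $[A]_D\ll t$ if the same holds with $o(t)$. A set $A$ of legs of dimension $d$ is \emph{flat} for $D$ if $[A]_D\lesssim d^{-|A|/2}$.
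\end{definition}

The tensor $D'$ may depend on $A$. Flatness says that the marginal is spread out as evenly as the dimension allows, up to a constant.

\begin{lemma}\label{flat}
Suppose that $A$ is flat for $D$. There is a constant $C$ such that the following hold.
\begin{enumerate}[(i)]
\item Every subset of $A$ is flat. The set $A$ stays flat if an operator of bounded operator norm is applied to legs inside $A$, or to legs outside $A$.
\item Uniformly over orthogonal projections $\Pi$,
\[\Tr(\Pi\rho_A(D))\leq C(d^{-|A|}\operatorname{rank}\Pi)^{1/2}+o(1).\]
\item Let $F$ be the spectral projection of $\rho_A(D)$ for $[0,hd^{-|A|}]$, acting on the legs $A$. Then $\|D-FD\|^2\leq Ch^{-1/2}+o(1)$, uniformly in $h>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Tracing out one leg multiplies the Frobenius norm by at most $\sqrt d$. A contraction inside $A$ conjugates $\rho_A$, and a contraction outside $A$ decreases it in the order $\preceq$. This gives (i). Statement (ii) follows from \eqref{cont} and the Cauchy--Schwarz inequality. For (iii), apply (ii) to $I-F$, whose rank is at most $\|D\|^2d^{|A|}/h$.
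\end{proof}

\subsection{A lower bound for the growth exponent}

\begin{definition}
Let $D$ be a bounded tensor on $\R^d$, let $L$ be a set of $j$ legs, and let $b\geq1$ be an integer. We say that $L$ is \emph{$b$-admissible} if $L$ is flat and, for every partition $\pi$ of $L^c$ into more than $b$ blocks, there are tensors $D^{B}=D+o(1)$, $B\in\pi$, with
\begin{equation}\label{adm}
\prod_{B\in\pi}\|\rho_B(D^{B})\|=o(d^{-j/2}).
\end{equation}
\end{definition}

If $|L^c|>j$, then \eqref{adm} holds for every partition whose blocks are all flat.

Fix $m$ and consider $D^{\otimes m}$. For a set $A$ of legs of $D$, a tuple $\sigma=(\sigma_l)_{l\in A}$ of permutations of $\{1,\ldots,m\}$ acts by moving leg $l$ of copy $\sigma_l(i)$ into copy $i$. Let $S_A$ be the average of all these actions. It is an orthogonal projection.

\begin{lemma}\label{sym}
Suppose that $L$ is $b$-admissible for $D$, and put $j=|L|$ and $g=|L^c|-b$. Let $P=S_LS_{L^c}D^{\otimes m}$. There are a constant $C$ and operators $\rho\succeq0$ with $\|\rho\|=O(d^{-j/2})$, both independent of $m$, such that for each fixed $m$,
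\[\rho_L(P)\preceq C^mm^{-gm}\,S_L\rho^{\otimes m}S_L+\Xi,\qquad\Xi\succeq0,\quad\Tr\Xi\to0.\]
\end{lemma}
\begin{proof}
Let $s=|L^c|$ and $\mathbf D=(D_L^T)^{\otimes m}$. Then $\mathbf D^T\mathbf D=\rho_L(D)^{\otimes m}$ and
\[\rho_L(P)=S_L\Big(\frac1{m!^s}\sum_\sigma\mathbf D^T\sigma\mathbf D\Big)S_L,\]
where $\sigma=(\sigma_l)_{l\in L^c}$. The sum is symmetric, so we may replace each term by its symmetric part.

Call $\sigma$ \emph{good} if, for every $i$, the map $l\mapsto\sigma_l(i)$ takes at most $b$ values. There are at most $(b^sm^b)^m$ good tuples, so their proportion is at most $C^mm^{-gm}$. Each contributes a term that is $\preceq\mathbf D^T\mathbf D$.

Suppose that $\sigma$ is not good. Choose $i$ so that the level sets of $l\mapsto\sigma_l(i)$ form a partition $\pi$ of $L^c$ with more than $b$ blocks. The marginal of $\sigma D^{\otimes m}$ on the legs $L^c$ of copy $i$ equals
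\[\|D\|^{2(m-|\pi|)}\bigotimes_{B\in\pi}\rho_B(D).\]
Let $\Pi$ be the projection onto the range of $D_L^T$, which has rank at most $d^j$, and let $\Pi_i$ be $\Pi$ acting on copy $i$. Since $\mathbf D^T=\mathbf D^T\Pi_i$,
\[\|\mathbf D^T\sigma\mathbf D\|_1^2\leq\|\mathbf D\|^2\,\|\Pi_i\sigma\mathbf D\|^2=O(1)\cdot\Tr\Big(\Pi\bigotimes_{B\in\pi}\rho_B(D)\Big).\]
This tends to $0$ by \eqref{cont}, \eqref{adm} and $\|\Pi\|\leq d^{j/2}$.

Finally, since $L$ is flat, $\rho_L(D)$ is within $o(1)$ in trace norm of some $\rho\succeq0$ with $\|\rho\|=O(d^{-j/2})$. Take $\Xi$ to be the absolute value of the sum of all the errors.
\end{proof}

\begin{prop}\label{amp}
Assume \eqref{shell}. Let $D$ be a bounded tensor on $\R^d$ of order $2j+e$, where $j,e\geq1$, and suppose that $\liminf\E D[Z]>0$. If $D$ has two disjoint $b$-admissible sets $L,R$ of $j$ legs each, then
\[\theta\geq\frac{j+e-b}{e}.\]
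\end{prop}
\begin{proof}
Let $g=j+e-b$. Fix $m$, and let $n$ be large depending on $m$. Below, $c,C>0$ denote constants independent of $m$ and $n$, and $C$ may change from line to line.

\emph{Step 1: slicing the symmetrized power.}
Let $E$ be the set of the $e$ remaining legs, and let $P=S_LS_RS_ED^{\otimes m}$. Then $P[Z]=D[Z]^m$ and $\|P\|\leq C^m$. Put
\[\mathcal H=(\R^d)^{\otimes jm},\qquad N=\dim\mathcal H,\qquad w=u^{\otimes jm}=N^{-1/4}Z^{\otimes jm}.\]
Identify both the $L$-legs and the $R$-legs of $P$ with $\mathcal H$. Then $S_L$ and $S_R$ become the same projection $S$, and $Sw=w$.

Fixing the $E$-legs of $P$ to an index $a\in\{1,\ldots,d\}^{em}$ gives an operator $P_a$ on $\mathcal H$. Define
\[J_a=\frac{\sqrt N}2(P_a+P_a^T),\qquad J(Z)=\sum_a(Z^{\otimes em})_aJ_a,\qquad V=\sum_aJ_a^2.\]
Then
\begin{equation}\label{value}
\langle J(Z)w,w\rangle=D[Z]^m.
\end{equation}
Also $V\preceq\frac N2\sum_a(P_a^TP_a+P_aP_a^T)=\frac N2(\rho_L(P)+\rho_R(P))$. In particular, $\Tr V\leq C^mN$.

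\emph{Step 2: the operator $V^{1/2}$ is small on $w$.}
Let $t=m^{-gm}$ and $Q=V+tI$. Applying Lemma \ref{sym} to $L$ and to $R$ gives $Q\preceq U+\Xi$, where
\[U=t\big(I+C^mN\,S(\rho_1^{\otimes m}+\rho_2^{\otimes m})S\big).\]
Here $\rho_i\succeq0$, $\|\rho_i\|=O(d^{-j/2})$, $\Xi\succeq0$ and $\Tr\Xi=o(N)$.

The square root is operator monotone, so $Q^{1/2}\preceq U^{1/2}+\Xi'$ with $\Xi'=(U+\Xi)^{1/2}-U^{1/2}$. The Powers--St{\o}rmer inequality \cite[Lemma 4.1]{PS} states that $\|A^{1/2}-B^{1/2}\|^2\leq\|A-B\|_1$ for $A,B\succeq0$. Hence $\|\Xi'\|=o(\sqrt N)$. By Lemma \ref{basic}(ii), $\langle\Xi'w,w\rangle=N^{-1/2}\,\Xi'[Z]\to0$ in probability. Moreover,
\[\langle U^{1/2}w,w\rangle^2\leq\|w\|^2\langle Uw,w\rangle=t\|w\|^2\Big(\|w\|^2+C^m\sum_{i=1}^2\big(d^{j/2}\rho_i[Z]\big)^m\Big).\]

By Lemma \ref{basic}(ii), the nonnegative variables $d^{j/2}\rho_i[Z]$ have bounded means and $D[Z]$ has a bounded second moment. None of them depends on $m$. The Paley--Zygmund inequality gives $\mathbb P(|D[Z]|\geq c)\geq3c$ for some $c>0$. By Markov's inequality, both variables $d^{j/2}\rho_i[Z]$ are at most $C$ with probability at least $1-c$. Also $\|w\|\to1$ in probability by \eqref{shell}. So for large $n$, with probability at least $c$,
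\begin{equation}\label{event}
|D[Z]|\geq c\qquad\text{and}\qquad\langle Q^{1/2}w,w\rangle\leq C^mt^{1/2}.
\end{equation}

\emph{Step 3: a polynomial with small norm and large mean.}
Fix an even $\ell\geq2$ and let $p=(2j+e\ell)m$. Let $\Theta$ be the tensor of order $p$ whose slices are the operators
\[N^{-1/2}J_{a_1}Q^{-1/2}J_{a_2}Q^{-1/2}\cdots Q^{-1/2}J_{a_\ell}.\]
We have $\sum_aQ^{-1/2}J_a^2Q^{-1/2}\preceq I$. Summing the squared norms of the slices over $a_1$, then over $a_2$, and so on, we obtain
\begin{equation}\label{theta}
\|\Theta\|^2\leq N^{-1}\Tr V\leq C^m.
\end{equation}
Put $B=Q^{-1/4}J(Z)Q^{-1/4}$ and $v=Q^{1/4}w$. Then $\Theta[Z]=\langle B^\ell v,v\rangle\geq0$. On the event \eqref{event}, Jensen's inequality and \eqref{value} give
\[\Theta[Z]\geq\frac{\langle Bv,v\rangle^\ell}{\|v\|^{2(\ell-1)}}=\frac{D[Z]^{m\ell}}{\langle Q^{1/2}w,w\rangle^{\ell-1}}\geq C^{-m\ell}m^{gm(\ell-1)/2}.\]
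On the other hand, $\E\Theta[Z]\leq\|\Theta\|\|M_p\|$. Letting $n\to\infty$ and using \eqref{theta} and Lemma \ref{basic}(iii), we get
\[c\,C^{-m\ell}m^{gm(\ell-1)/2}\leq C^m(Kp^\theta)^{p/2}.\]
Take logarithms, divide by $m\log m$, and let $m\to\infty$. This gives $g(\ell-1)\leq\theta(2j+e\ell)$. Now let $\ell\to\infty$.
\end{proof}

\subsection{The first non-Gaussian moment}

\begin{lemma}\label{wick}
Let $1\leq j\leq k$ with $2j\neq k$. Suppose that $\Delta_l=o(1)$ for all $l<k$ and for all even $l\leq2j$. Then every set of $j$ legs is flat for $\Delta_k$. If $2j>k$, then $\Delta_k=o(1)$.
\end{lemma}
\begin{proof}
Let $H_l(z)=\E(z+\sqrt{-1}\,d^{-1/4}G)^{\otimes l}$ be the Hermite tensor. It equals $z^{\otimes l}$ plus a bounded number of signed tensor products of copies of $\iota$ with lower powers of $z$ of the same parity. For $z=d^{-1/4}G$, the operator $\E H_l(z)H_{l'}(z)^T$ vanishes if $l\neq l'$. If $l=l'$, it is $l!\,d^{-l/2}$ times the projection $\mathrm{Sym}$ onto symmetric tensors. Expanding and using the hypothesis, we obtain
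\begin{align*}
\Sigma&:=\E H_j(Z)H_j(Z)^T=j!\,d^{-j/2}\,\mathrm{Sym}+o(1),\\
\Omega&:=\E H_j(Z)H_{k-j}(Z)^T=\Delta_k+o(1).
\end{align*}
The tensor $\Sigma':=\E H_{k-j}(Z)H_{k-j}(Z)^T$ is bounded by Lemma \ref{basic}(i). The joint second moment matrix of $H_j(Z)$ and $H_{k-j}(Z)$ is positive semidefinite, so $\Omega=\Sigma^{1/2}O\,\Sigma'^{1/2}$ for some $O$ with $\|O\|_\op\leq1$.

Let $F$ be the spectral projection of $\Sigma$ for $[0,2\,j!\,d^{-j/2}]$. A unit eigenvector $v$ of $\Sigma$ with a larger eigenvalue $\lambda$ satisfies $\|(\Sigma-j!\,d^{-j/2}\mathrm{Sym})v\|\geq\lambda/2$. Hence $\|(I-F)\Sigma\|\to0$. By H\"older's inequality for Schatten norms,
\[\|(I-F)\Omega\|^2\leq\|(I-F)\Sigma\|\,\|\Sigma'\|\to0.\]
So $F\Omega=\Delta_k+o(1)$. Since $(F\Omega)^T(F\Omega)\preceq2\,j!\,d^{-j/2}\Sigma'$, the first $j$ legs are flat. By symmetry, so is every set of $j$ legs.

If $2j>k$, the marginal of $\Delta_k$ on $j$ legs has rank at most $d^{k-j}=o(d^j)$. Its trace $\|\Delta_k\|^2$ then tends to $0$ by Lemma \ref{flat}(ii).
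\end{proof}

Lemma \ref{wick} gives no information about sets of exactly $k/2$ legs. For $k=6$ we need such information, and the next two lemmas deal with this.

\begin{lemma}\label{glue}
Assume \eqref{shell}. Let $\psi$ be a linear map from a finite dimensional inner product space to $(\R^d)^{\otimes3}$. View it as a tensor with legs $0,1,2,3$, where $0$ is the domain. Suppose that $\psi$ is bounded, $\|\psi\|_\op=O(d^{-1/2})$, every pair in $\{1,2,3\}$ is flat for $\psi$, and
\[\liminf\sqrt d\;\E\|\psi^TZ^{\otimes3}\|^2>0.\]
Then $\theta\geq3/2$.
\end{lemma}
\begin{proof}
Let $D=\sqrt d\,\psi\psi^T$, with legs $1,2,3,1',2',3'$. Then $D$ is bounded and $\liminf\E D[Z]>0$.

Apply the projections of Lemma \ref{flat}(iii), with a large constant $h$, to each of the legs $1,2,3$ of $\psi$. This changes $D$ by at most $O(h^{-1/4})+o(1)$ in norm. By Lemmas \ref{basic}(ii) and \ref{flat}(i), all the hypotheses are preserved. So we may assume that $\|\rho_{\{l\}}(\psi)\|_\op=O(1/d)$ for $l=1,2,3$.

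We claim that if $A\subset\{1,2,3\}$ has one or two elements and $l\in\{1,2,3\}$, then
\begin{equation}\label{claim}
[A\cup\{l'\}]_D\lesssim1/d.
\end{equation}
First, there is $\psi_1=\psi+o(1)$ with $\|\psi_1\|_\op=O(d^{-1/2})$ and $\|\rho_A(\psi_1)\|_\op=O(1/d)$. If $|A|=1$, take $\psi_1=\psi$. If $|A|=2$, use Lemma \ref{flat}(iii) with $h=d$. Second, $\{0,l\}$ is the complement of a flat pair. So there is $\psi_2=\psi+o(1)$ with $\|\rho_{\{0,l\}}(\psi_2)\|=O(1/d)$.

Put $D'=\sqrt d\,\psi_1\psi_2^T$. Then
\[\|D-D'\|\leq\sqrt d\,\|\psi-\psi_1\|\|\psi\|_\op+\sqrt d\,\|\psi_1\|_\op\|\psi-\psi_2\|\to0.\]
Moreover, $\rho_{A\cup\{l'\}}(D')=(\Phi\otimes\mathrm{id})(\rho_{\{0,l\}}(\psi_2))$, where $\Phi(Y)$ is the partial trace of $d\,\psi_1Y\psi_1^T$ over $\{1,2,3\}\setminus A$. Write $\Phi(Y)=\sum_iO_iYO_i^T$. The operators $\sum_iO_iO_i^T=d\,\rho_A(\psi_1)$ and $\sum_iO_i^TO_i=d\,\psi_1^T\psi_1$ have bounded operator norms. By the Cauchy--Schwarz inequality,
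\[|\langle Y',\Phi(Y)\rangle|=\Big|\sum_i\langle Y'O_i,O_iY\rangle\Big|=O(\|Y'\|\|Y\|).\]
So $\Phi$, and hence $\Phi\otimes\mathrm{id}$, is bounded for the Frobenius norm. This proves \eqref{claim}.

Pairs inside $\{1,2,3\}$ are flat for $D$ by Lemma \ref{flat}(i). Since $D$ is a symmetric operator, this fact and \eqref{claim} also hold with primed and unprimed legs exchanged. In particular, every pair of legs of $D$ is flat.

Take $L=\{1,1'\}$ and $R=\{2,2'\}$. Every triple inside $L^c$ or $R^c$ is covered by \eqref{claim}. For a partition into a triple and a single leg, the product in \eqref{adm} is therefore $O(d^{-3/2})=o(d^{-1})$. Every other partition into at least two blocks has flat blocks. Thus $L$ and $R$ are $1$-admissible, and Proposition \ref{amp} with $j=e=2$ gives $\theta\geq3/2$.
\end{proof}

\begin{lemma}\label{six}
Assume \eqref{shell}. If every pair of legs is flat for $\Delta_6$ and $\liminf\|\Delta_6\|>0$, then $\theta\geq3/2$.
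\end{lemma}
\begin{proof}
View $\Delta=\Delta_6$ as a symmetric operator on $(\R^d)^{\otimes3}$. Let $F_h$ be its spectral projection for the eigenvalues with $|\lambda|>h/\sqrt d$.

\emph{Case 1: $\|\Delta F_h\|\to0$ for every fixed $h>0$.}
Then the same holds for some $h=h_n\to0$. Since $\|\Delta^2(I-F_h)\|\leq h\|\Delta\|/\sqrt d$, we have $[A]_\Delta\ll d^{-1/2}$ for every triple $A$. So \eqref{adm} holds with $j=2$ for partitions into a triple and a single leg, and every pair is $1$-admissible. By Lemma \ref{basic}(iv) and Proposition \ref{amp} with $j=e=2$, we get $\theta\geq3/2$.

\emph{Case 2: $\liminf\|\Delta F_c\|>0$ along a subsequence, for some $c>0$.}
Pass to that subsequence. The rank of $F_h$ is at most $d\|\Delta\|^2/h^2$. The marginal of $\Delta F_h$ on two row legs therefore has rank at most $d^2\|\Delta\|^2/h^2$, and it is dominated by the corresponding marginal of $\Delta$. By Lemma \ref{flat}(ii), $\|\Delta F_h\|^2\leq C/h+o(1)$. So for a large constant $h$, the operator
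\[\psi:=\Delta(F_c-F_h)\]
satisfies $\liminf\|\psi\|>0$. It is bounded, $\|\psi\|_\op\leq h/\sqrt d$, and $\|\psi\|_1=O(\sqrt d)$. Each pair of its row legs is flat by Lemma \ref{flat}(i).

We check that $\langle\psi,\Gamma_6\rangle\to0$. A pairing that joins two row legs contributes $o(1)$, by Lemma \ref{flat}(ii) applied to the projection onto $\iota$. Any other pairing is $d^{-3/2}$ times a permutation operator, and it contributes at most $d^{-3/2}\|\psi\|_1=o(1)$.

Since $\sqrt d\,\psi^2\succeq c\psi$, it follows that
\[\sqrt d\;\E\|\psi^TZ^{\otimes3}\|^2\geq c\langle\psi,M_6\rangle=c\|\psi\|^2+o(1).\]
So Lemma \ref{glue} applies.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem \ref{first}]
Clearly (3) implies (2). By Lemma \ref{basic}(i) and uniform integrability, (2) implies (1).

Assume (1). We first show that $\Delta_k=o(1)$ for $k\leq2r$. By \eqref{gauss},
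\[\|\Delta_{2r}\|^2=2\gamma_{2r}(1-\E\|u\|^{2r})+o(1).\]
Since $\E\|u\|^2=1$, we have $\E\|u\|^{2r}\geq1$. Hence $\Delta_{2r}=o(1)$ and $\E\|u\|^{2r}\to1$. As $r\geq2$, the variance of $\|u\|^2$ tends to $0$, and \eqref{shell} holds.

Contracting two legs of $M_{l+2}$ with $\iota$ gives $\E\|u\|^2Z^{\otimes l}$. This equals $M_l+o(1)$ by Lemma \ref{basic}(ii) and the Cauchy--Schwarz inequality. The same is true for $\Gamma_{l+2}$ and $\Gamma_l$. So $\Delta_l=o(1)$ for all even $l\leq2r$. For odd $k<2r$, induction on $k$ and Lemma \ref{wick} with $j=(k+1)/2$ give $\Delta_k=o(1)$.

Suppose that (4) fails. Let $k>2r$ be the least order with $\|\Delta_k\|\not\to0$, and pass to a subsequence on which $\liminf\|\Delta_k\|>0$. Write $k=2j+e$ with $e\in\{1,2\}$, so that $j\geq r$. By Lemmas \ref{wick} and \ref{flat}(i), every set of at most $j$ legs is flat for $\Delta_k$. By Lemma \ref{basic}(iv), $\liminf\E\Delta_k[Z]>0$.
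\begin{itemize}
\item Suppose that $e=1$. A partition of $j+1$ legs into at least two blocks has blocks of size at most $j$. So every set of $j$ legs is $1$-admissible, and Proposition \ref{amp} gives $\theta\geq j$.
\item Suppose that $e=2$ and $j\geq3$. A partition of $j+2$ legs into at least three blocks has blocks of size at most $j$. So every set of $j$ legs is $2$-admissible, and Proposition \ref{amp} gives $\theta\geq j/2$.
\item Suppose that $e=j=2$. Then $r=2$, and Lemma \ref{six} gives $\theta\geq3/2$.
\end{itemize}
Each case contradicts $\theta<\frac12\max(3,r)$. Thus (1) implies (4).

Assume (4). A mixed moment $\E\prod_{a<b}(\langle X_a,X_b\rangle/\sqrt d)^{k_{ab}}$ is a contraction of tensors $M_{k_1},\ldots,M_{k_m}$ in which each index is shared by two different factors. By the Cauchy--Schwarz inequality, such a contraction is bounded by the product of the norms of its factors. Replacing each $M_{k_a}$ by $\Gamma_{k_a}$ therefore changes it by $o(1)$. For Gaussian vectors, these moments converge to those of independent standard normal variables, by the classical central limit theorem and uniform integrability. The method of moments gives (3).

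It remains to bound $s_k(\mu)$ under (4). If $\mu=\frac12\mu_1+\frac12\mu_2$, then the density $f$ of $\frac12(\mu_1-\mu_2)$ with respect to $\mu$ satisfies $|f|\leq1$ and $\E f(X)=0$. Hence
\[\frac{s_k(\mu)^2}{d^{k/2}}\leq\sup_{\|D\|=1}\operatorname{Var}D[Z]=\sup_{\|D\|=1}\langle D\otimes D,\Gamma_{2k}-\Gamma_k\otimes\Gamma_k\rangle+o(1).\]
The tensor $\Gamma_{2k}-\Gamma_k\otimes\Gamma_k$ is the sum over those pairings that join the first $k$ legs to the last $k$ legs at least once. Each of them has norm at most $d^{-1/2}$ as an operator on $(\R^d)^{\otimes k}$. So the right hand side tends to $0$.
\end{proof}

\section{Proof of the second main result}\label{proofsecond}
\begin{proof}[Proof of Theorem \ref{second}]
As an operator on $(\R^d)^{\otimes2}$, the tensor $M_4$ equals $T_\mu/d$ on symmetric matrices and $0$ on antisymmetric ones. Therefore
\[1\leq\E\|u\|^4=\langle M_4\iota,\iota\rangle\leq\lambda_1/d\to1,\]
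so \eqref{shell} holds.

Write $M_4=(\lambda_1/d)vv^T+M'$, where $v$ is a leading unit eigenvector. By \eqref{gap}, $\|M'\|_\op=\lambda_2/d\to0$. The last display then forces $|\langle v,\iota\rangle|\to1$. Since $\Gamma_4=\iota\iota^T+\frac2d\mathrm{Sym}$,
\[\Delta_4=M'-\tfrac2d\mathrm{Sym}+o(1).\]
By \eqref{gap}, $\Tr\big[(M'-\frac2d\mathrm{Sym})^4\big]=O(d^{-2})$. Thus one pair of legs is flat for $\Delta_4$, and by symmetry so is every pair.

Suppose that $\liminf\|\Delta_4\|>0$ along a subsequence, and pass to it. Label the legs $0,1,2,3$. Let $\psi$ be obtained from $\Delta_4$ by applying the projection of Lemma \ref{flat}(iii) to leg $0$, with a large constant $h$. As a map from leg $0$ to the other three legs, $\psi$ has operator norm at most $\sqrt{h/d}$. Pairs in $\{1,2,3\}$ remain flat. By Lemma \ref{basic}(ii) and (iv), $\liminf\E\psi[Z]>0$ if $h$ is large enough. Finally,
\[(\E\psi[Z])^2\leq\E\|Z\|^2\;\E\|\psi^TZ^{\otimes3}\|^2=\sqrt d\;\E\|\psi^TZ^{\otimes3}\|^2.\]
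Lemma \ref{glue} now gives $\theta\geq3/2$, a contradiction.

Hence $\Delta_4=o(1)$ and $\E W^4=\|M_4\|^2\to3$. So Theorem \ref{first} applies with $r=2$. On symmetric matrices, $d\,\Gamma_4$ has eigenvalues $d+2,2,\ldots,2$. The Hoffman--Wielandt inequality gives $\sum_{i\geq2}(\lambda_i-2)^2\leq d^2\|\Delta_4\|^2=o(d^2)$.
\end{proof}

\section{Proof of the corollaries}\label{corollaries}
\begin{proof}[Proof of Corollary \ref{directions}]
The $k$th conditional moment of $\langle X,Y\rangle/\sqrt d$ is
\[M_k[d^{-1/4}Y]=\gamma_k(\|Y\|/\sqrt d)^k+\Delta_k[d^{-1/4}Y].\]
By Lemma \ref{basic}(ii) for the law of $Y$, this tends to $\gamma_k$ in probability. Every subsequence has a further subsequence along which all these moments converge almost surely, and the method of moments applies there.
\end{proof}

The nonzero eigenvalues of $T_\mu$ are those of the integral operator on $L^2(\mu)$ with kernel $\langle x,y\rangle^2$. Indeed, the two operators are $\mathcal A^*\mathcal A$ and $\mathcal A\mathcal A^*$, where $(\mathcal AB)(x)=\langle Bx,x\rangle$.

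\begin{proof}[Proof of Corollary \ref{trig}]
Let $d=2|\Lambda_n|$, and let $\mu$ be the law of
\[X(t)=(\sqrt2\cos2\pi at,\ \sqrt2\sin2\pi at)_{a\in\Lambda_n},\]
with $t$ uniform on $[0,1]$. This sequence is isotropic with growth exponent $\theta$, and $\langle X(t),X(t')\rangle/\sqrt d=f_n(t-t')$. So the first assertion follows from Theorem \ref{first}.

The eigenvalues of the kernel $d\,f_n(t-t')^2$ are its Fourier coefficients, which count the representations of an integer as $\pm a\pm b$. The integer $0$ has $d$ representations. Under the last hypothesis, $\lambda_1=d$ for large $n$ and $\lambda_2=O(1)$, so Theorem \ref{second} applies.
\end{proof}

\section{Proof of the examples}\label{examples}
\begin{proof}[Proof of Example \ref{chaos}]
Bonami's inequality \cite[Theorem 9.21]{OD} states that $\|f\|_{L^p}\leq(p-1)\|f\|_{L^2}$ for $p\geq2$ and every polynomial $f$ of degree $2$ in independent signs. So the growth exponent is $1$.

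The eigenvalues of the kernel $\langle x,y\rangle^2$ count the ordered pairs of $2$-element subsets of $\{1,\ldots,n\}$ with a given symmetric difference. The nonzero counts are $d$ (once), $2(n-2)$ and $6$.

Let $\mu_\pm$ be the law of $X$ given $\epsilon_0=\pm1$. For two independent samples from $\mu_+$, the normalized inner product is
\[W_+=\frac1{2\sqrt d}\Big(\Big(\sum_{i=1}^n\epsilon_i\epsilon_i'\Big)^2-n\Big).\]
It converges with all its moments to $(\xi^2-1)/\sqrt2$, where $\xi\sim\mathcal N(0,1)$. So $\E W^4=\E W_+^4\to15$. The third moment tensors of $\mu_+$ and $\mu_-$ are negatives of each other. Hence $s_3(\mu)^2/d^{3/2}\geq\E W_+^3\to2\sqrt2$.
\end{proof}

\begin{proof}[Proof of Example \ref{code}]
We use two standard facts \cite[Chapters 13 and 15]{MS}. First, the second order Reed--Muller code has dual distance $8$. So any $7$ coordinates of $X$ are independent signs, which gives the claims about $T_\mu$. Second, $|\sum_z(-1)^{q(z)}|$ is either $0$ or $2^{n-h}$ with $h\leq n/2$. So $W=0$ or $|W|\geq1$.

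For the moment bound we use self-dual codes, as in the invariant theory of Clifford groups \cite{NRS}. Let $p$ be even. The expectation $\E\prod_{i\leq p}(-1)^{q(z_i)}$ is $0$ or $1$. If it is $1$, then the rows of the $n\times p$ matrix $(z_1,\ldots,z_p)$ are orthogonal to each other and to themselves. They therefore lie in a self-dual code $\mathcal C\subset\mathbb F_2^p$.

There are at most $2^{p^2/2}$ such codes. Each has a set of $p/2$ coordinates that determines its codewords, and by self-duality the complementary set determines them too. By the Cauchy--Schwarz inequality, the sum of $\prod_i|v_{z_i}|$ over all matrices with rows in $\mathcal C$ is at most $\|v\|^p$. Thus $(\E\langle X,v\rangle^p)^{1/p}\leq2^{p/2}\|v\|$ for even $p$. Rounding up to an even integer gives the bound $2^p\|v\|$ for all $p\geq2$.
\end{proof}

\section{Future directions}\label{future}

\subsection{Heavier tails}
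We have not shown that the threshold $3/2$ is optimal. For $\theta\geq3/2$, Theorem \ref{first} needs a moment of higher order, whereas the constants in Example \ref{code} are bounded only by $2^p$.

\begin{problem}
Does $\E W^4\to3$ imply asymptotic normality of $W$ for every finite growth exponent?
\end{problem}

\subsection{Smaller gaps and rates}
Our proofs give no rate of convergence, so they do not improve the quantitative bounds of \cite{JLV} for log-concave measures. There is also a range of spectral gaps between Theorem \ref{second} and Example \ref{chaos} that is not decided here.

\begin{problem}
For growth exponent $1$, do the conditions $\lambda_1/d\to1$ and $\lambda_2=o(\sqrt d)$ imply asymptotic normality of $W$?
\end{problem}

\end{document}
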